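# Load Balance and the Memory of a Single Prompt: Continual Learning Bounds for a Sparse Prompt-Expert Head

Claude

*Autonomous unpublished manuscript*

## Abstract

A single shared prompt with Top-$K$ selection can match task-specific prompts in continual learning experiments, and balancing the use of its experts is the largest source of its gain. We prove a counterpart of both observations for one attention head with pooled prompt scores. We assume that one unknown prompt generates the regression targets of all tasks. Its scores are bounded, and its keys are separated with no three nearly collinear. The pooled queries are log-concave, and the frozen attention output is non-degenerate.

If on every task each expert is idle on a non-negligible fraction of inputs, a rehearsal-free learner that stores only one prompt stays accurate on all past tasks. It needs polynomially many samples per task, for every $K$, and the number of tasks enters only logarithmically. Without the load condition, and for large $K$, every learner that outputs a bounded prompt of the allowed length needs memory linear in the number of tasks on some streams, even with quasi-polynomially many samples per task.

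The positive result rests on a stability inequality: an expert that switches on and off is determined with polynomial conditioning, however many experts are active with it. For suitable keys, recovering a dense prompt takes exponentially many samples in its length, while dropping one expert per input makes this polynomial. The guarantees are statistical and use a global least squares fit.

## 1 Introduction

In *Continual Learning* (CL), a model meets tasks one at a time and cannot return to earlier data. Prompt-based methods freeze a pre-trained transformer and train a few prefix vectors (Li & Liang, 2021). Giving each task its own prompt limits forgetting, but storage grows with the number of tasks (Wang et al., 2022). Sharing one prompt keeps storage fixed, but later tasks overwrite earlier ones (Huang et al., 2024).

Le et al. (2025b) proposed SMoPE to obtain both benefits. It treats each key–value pair of a shared prefix as a *prompt expert*, scores the experts against the mean token, and activates the best $K$. It matches or beats task-specific prompts on standard benchmarks. The largest step in its ablation, from 79.12% to 85.36% accuracy, comes from a penalty on experts that are selected too often.

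The accompanying theory explains neither finding. It concerns a single task and a gate without Top-$K$ selection. It also assumes strongly identifiable experts, whereas prompt experts are constant functions and fail that condition. The question that motivated the method therefore remains open:

> **(Q)** *When can one prompt, with no other memory, do as well as a separate predictor for every task?*

It is not enough that a good shared prompt exists. A task shows only the combined effect of its active experts. Many sets of experts can fit that task equally well and behave differently elsewhere, so the learner may have to remember the task itself in order to choose among them later.

We show that load balance removes this ambiguity. When an expert enters the Top-$K$ set, only a few terms of the output change, and they can be isolated from all the others. An expert that is sometimes on and sometimes off can thus be identified once and stored permanently. Experts that are always on together can hide one another.

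**Contributions.** All results concern the one-head regression model of Section 3.1.

**1.** For separated keys in general position, we prove a stability inequality whose constant is polynomial in the prompt length, the dimension and $K$. It applies to every expert whose load is bounded away from zero and one (Theorem 3.2).

**2.** If no expert of the target has load close to one on any task, we give a learner whose only memory is one prompt and which is accurate on all past tasks (Theorem 3.4). For bounded $K$, key separation alone suffices.

**3.** Without the load condition, we prove that learners that output a prompt need $\Omega(T/K)$ bits for $T$ tasks. This holds for large $K$, for $T$ up to exponential in $K$, and for sample sizes up to quasi-polynomial (Theorem 4.1).

**4.** We exhibit an exponential gap between dense and sparse prompts in the cost of recovering experts. We also show that our exponent has the right order in the number of collinear keys (Theorem 4.2).

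## 2 Background and Related Work

### 2.1 Continual Learning

Chen et al. (2022) construct hypothesis classes for which continual learning needs memory linear in the number of tasks, although one hypothesis fits all of them. Their result shows that realizability alone cannot answer (Q). Li et al. (2025) bound the forgetting of a mixture of experts trained on overparameterized linear regression tasks. Recent work continues to develop shared prompts empirically (Li et al., 2026; Bui et al., 2026). We know of no earlier upper or lower bound on the memory needed to learn a sparse prompt continually.

### 2.2 Prompt-based Continual Learning

Le et al. (2024) showed that prefix tuning adds experts to a mixture already present in each attention head. We use the sparse version of Le et al. (2025b), and follow them in studying one output row of one head. Let $d\ge2$ be the head dimension. An input $X$ determines three frozen quantities:

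- the scaled query $q\in\mathbb R^d$ of the mean token;
- the sum $Z>0$ of the exponentiated pre-trained scores in that row;
- the pre-trained attention output $a\in\mathbb R^d$.

A *prompt* $P$ is a list of experts $(k_j,v_j)\in\mathbb R^d\times\mathbb R^d$, which are the prefix keys and values after the frozen projections. Let $J_P(q)$ index the $K$ largest scores $\langle k_j,q\rangle$, with ties broken by index. The head computes

$$
h_P(X)=\frac{Za+V_P(q)}{Z+S_P(q)},\qquad
\Phi_P(q):=\big(S_P(q),V_P(q)\big)=\sum_{j\in J_P(q)}e^{\langle k_j,q\rangle}(1,v_j). \tag{1}
$$

The prompt is *dense* if $K$ equals its length.

### 2.3 Mixture of Experts

Estimation rates for dense prefixes (Le et al., 2024; 2025a; 2025b) and for Top-$K$ Gaussian mixtures of experts (Nguyen et al., 2024) have constants that depend on the true model in an unspecified way. Ghosh et al. (2026) show that sparse routing does not improve worst-case rates for *prediction*.

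The closest work on *recovery* is Nguyen et al. (2026). For Gaussian mixtures with a fixed number of experts at separation $\Delta$, they bound the error inside routing regions by a multiple of $\Delta^{-(2K-2)}\sqrt{\log n/n}$, and they leave lower bounds open. Their model differs from (1), so neither result contains the other. We work across routing boundaries instead of inside routing regions. This gives an exponent independent of $K$, polynomial dependence on the number of experts, and recovery of each expert's parameters.

Reading parameters from non-smooth points is familiar from query attacks on ReLU networks (Carlini et al., 2020; Chen et al., 2021). Here we have only noisy random samples. We also use Prony's idea of annihilating exponentials, a conductance argument in the style of Lovász & Simonovits (1993), moment matching as in Moitra & Valiant (2010), and the index problem of one-way communication (Kremer et al., 1999).

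## 3 Methodology

### 3.1 Problem Setting

Fix integers $1\le K\le L$ and $m\ge1$, and numbers $B,\kappa\ge1$, $\gamma,\sigma\in(0,1]$ and $\nu>0$. Throughout, $C$ and $c$ are positive absolute constants whose values may change, $|\cdot|$ is the Euclidean norm, and

$$M=\frac{2e^{B}\kappa(1+\nu)Ld}{\gamma\sigma}.$$

**Tasks.** A task is a law for $X$. It is *admissible* if:

- **(T1)** $q$ has a log-concave law $\mu$ on the unit ball, with covariance at least $\sigma^2I$;
- **(T2)** almost surely, $\kappa^{-1}\le Z\le\kappa$, $|a|\le1$, and $\mathbb E\big[\,|a-\mathbb E[a\mid q,Z]|^2\mid q\big]\ge\kappa^{-2}$.

The pooled query is log-concave whenever the tokens are jointly log-concave. Condition (T2) says that the frozen output still varies once $q$ and $Z$ are known.

Samples from a task are independent pairs $(X,Y)$ with $Y=h_{P^*}(X)+\xi$ and independent noise $\xi\sim\mathcal N(0,\nu^2I)$. We write $\|\cdot\|$ for the $L^2$ norm under the task. Thus $\|h_P-h_{P^*}\|^2$ is the excess risk of $P$ over the best possible task-specific predictor.

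**Prompts.** A prompt is *bounded* if its length is between $K$ and $L$, and all $|k_j|\le B$ and $|v_j|\le1$. Let $\mathcal P$ be the class of bounded prompts such that:

- **(P1)** any two keys are at distance at least $\gamma$;
- **(P2)** if $K>m$, every $m+1$ keys include three that span a triangle of area at least $\gamma$.

The main case is $m=2$, which says that no three keys are nearly collinear. It allows arbitrarily many keys in any dimension $d\ge2$. Choosing $m=K$ removes (P2). The values need not be distinct. The *distance* between experts $(k,v)$ and $(k',v')$ is $|k-k'|+|v-v'|$.

**Definition 3.1 (Load and exposure).** The *load* of expert $j$ of $P$ on a task is $F_j=\mu\{q:j\in J_P(q)\}$. Its *exposure* is $\pi_j=\min\{F_j,1-F_j\}$ if $K>m$, and $\pi_j=F_j$ if $K\le m$.

### 3.2 Recovering Experts from Routing Switches

**Theorem 3.2 (Stability).** *Fix an admissible task and $P,P'\in\mathcal P$. For every expert $j$ of $P$ with $\pi_j>0$, some expert of $P'$ is within distance*

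$$(M/\pi_j)^{Cm}\,\|h_P-h_{P'}\|$$

*of $(k_j,v_j)$.*

The proof is in Appendix A. Let $\widehat P$ be a least squares estimator from $n$ samples, meaning a measurable choice in $\mathcal P$ whose sum of squared residuals is within $1$ of the infimum. Appendix B.1 gives the following consequence.

**Corollary 3.3.** *Let the task be admissible, $P^*\in\mathcal P$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every expert $j$ of $P^*$ with $\pi_j>0$ is within*

$$(M/\pi_j)^{Cm}\,\frac{\log(2n/\delta)}{\sqrt n}$$

*of an expert of $\widehat P$.*

Three remarks follow.

*(i) The exponent does not depend on $K$.* For $m=2$, accuracy $\tau$ costs $\mathrm{poly}(M/\pi_j)\,\tau^{-2}$ samples up to logarithms. This holds even when half of the experts are active at once.

*(ii) Each expert is treated separately.* The bound for expert $j$ makes no demand on the loads of the others, and the two prompts may have different lengths.

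*(iii) Separation replaces strong identifiability.* The fitted prompt is required to satisfy (P1) and (P2). Both conditions can be checked from its keys.

### 3.3 Continual Learning with One Prompt

The learner below knows the parameters of Section 3.1 and a target accuracy $\varepsilon$. It never sees task identities at test time. Its rule of retaining frequently selected experts is borrowed from the prototype set of Le et al. (2025b).

**Algorithm 1.** Start with an empty list. For each task $t$:

1. Compute $\widehat P$ from half of the samples.
2. Estimate the loads of the experts of $\widehat P$ on the other half.
3. Append to the list each expert whose estimated load is at least $\varepsilon/(10L)$ and whose key is farther than $\gamma/2$ from every listed key. Round its coordinates toward zero to $C\log(M/\varepsilon)$ bits.
4. Discard everything except the list, and output the list as the prompt $P_t$.

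**Theorem 3.4 (One prompt suffices).** *Let $T$ admissible tasks share a target $P^*\in\mathcal P$, and let $\varepsilon,\delta\in(0,1)$. Assume one of the following:*

- *every expert of $P^*$ has load at most $1-\pi$ on every task, for some $\pi>0$;*
- *$K\le m$, in which case put $\pi=1$.*

*Suppose that each task provides*

$$n\ge\Big(\frac{M}{\pi\varepsilon}\Big)^{Cm}\log^2\frac{2T}{\delta}$$

*samples. Then, with probability at least $1-\delta$, the list in Algorithm 1 is never longer than $P^*$, and*

$$\|h_{P_t}-h_{P^*}\|^2\le\varepsilon\ \text{ on task } s,\qquad\text{for all }1\le s\le t\le T.$$

*In particular, the memory kept between tasks is $O(Ld\log(M/\varepsilon))$ bits, independently of $T$.*

The proof is in Appendix B.2. The tasks may come in any order and may have disjoint supports. No lower bound on loads is assumed, so different tasks may use disjoint or overlapping groups of experts.

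Sparsity is used twice. Switching identifies the experts of the current task. Top-$K$ selection then protects old tasks, because adding another true expert to the list cannot displace the true best $K$.

## 4 Lower Bounds

### 4.1 Unbalanced Loads Force Linear Memory

We now remove the load condition and keep every other assumption of Theorem 3.4. The learner may be randomized. It may use unlimited time and space while processing a task.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $D$ be a sufficiently large integer, and put*

$$K=2^{D-1},\quad d=4K,\quad L\ge2K,\quad m=2,\quad\gamma=D^{-2},\quad\sigma=\tfrac1{\sqrt3\,d^2},\quad B=3,\quad\kappa=\nu=1.$$

*Let $\varepsilon=M^{-C_0}$ and $T=GK+1$, for an integer $1\le G\le e^{K/8}$. Consider a learner that receives $n\le d^{4D}/100$ samples per task and keeps at most $N_b$ bits between tasks.*

*Suppose that on every stream of $T$ admissible tasks with a common target in $\mathcal P$, with probability at least $3/4$, its final output is a bounded prompt with excess risk at most $\varepsilon$ on all tasks. Then*

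$$N_b\ge\frac{T-1}{9K}.$$

The proof is in Appendix C.1. The output need not satisfy (P1) or (P2).

To compare the two theorems, take $L=2K$ and $\pi\ge1/L$. Balanced streams are then learned from $K^{O(1)}$ samples per task with $O(K^2\log K)$ bits. Unbalanced streams can require $e^{\Omega(K)}$ bits, even with $K^{4\log_2K}$ samples per task. In the hard streams, the same $K$ experts are selected on every input of every task but the last. This is an extreme form of the collapse that the adaptive noise of SMoPE is designed to prevent.

### 4.2 Dense Gating and Collinear Keys

Let $d=2$, let $q$ be uniform on the disk of radius $r\le1$, let $Z=1$, and let $a=\pm e_1$ be an independent uniform sign. This task is admissible with $\sigma=r/2$ and $\kappa=1$. Take $B=1$.

An estimator *$\tau$-recovers* a prompt if, with probability at least $3/4$, it returns at most $L$ experts and each true expert is within $\tau$ of one of them.

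**Theorem 4.2.** *Let $L\ge4$ be even and $0<\tau<\gamma/2$, with $\gamma$ as specified below.*

*(a) Let the keys be the vertices of a regular $L$-gon on the unit circle, with $m=2$ and $\gamma=L^{-3}$. For every $1\le K\le L-1$, least squares $\tau$-recovers all such bounded prompts from*

$$n=\big(L(1+\nu)/r\big)^{C}\,\tau^{-2}\log^2(2/\tau)$$

*samples. For $K=L$, any estimator that $\tau$-recovers all of them needs*

$$n\ge c\,\nu^2\tau^{-2}\big(L/(2er)\big)^{L}.$$

*(b) Let $m\ge4$ be even, $L>2m$, $K=L/2$ and $\gamma=cL^{-3}$. Any estimator that $\tau$-recovers all prompts in $\mathcal P$ whose loads all equal $1/2$ needs*

$$n\ge c\,\nu^2\tau^{-2}\big(L/(2r)\big)^{m-2}.$$

The proof is in Appendix C.2. In (a), dropping only the lowest-scoring expert on each input changes the cost from exponential to polynomial. In (b), $M$ is polynomial in $L/r$ when $\nu=1$. The factor $M^{\Theta(m)}$ in Corollary 3.3 is therefore necessary, even with perfectly balanced loads.

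## 5 Discussion and Conclusion

For one sparse attention head in the model above, (Q) has a positive answer when no expert is nearly always active on a task. Without that condition, the memory of a learner that outputs a prompt can be forced to grow linearly with the number of tasks. Load balance thus has a statistical role beyond using capacity well: it makes individual experts identifiable, so that they can be stored in place of the tasks.

The results have several limits. They concern one head and a target that is exactly a prompt. The absolute constants in the exponents are not optimized, and the bounds are exponential in the score bound $B$. We give no efficient algorithm for the least squares step. Balance is an assumption on the target, and we do not prove that adaptive noise or gradient training produces it. Theorem 4.1 needs $K$ to grow, as it must by the second case of Theorem 3.4, and it does not cover predictors other than prompts. Efficient fitting and extensions to several layers remain open.

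---

# Supplement

Appendix A proves the stability inequality, Appendix B the learning guarantees, and Appendix C the lower bounds.

## A Theoretical Analysis of Routing Switches

**Notation.** We write $\|g\|_I$ for the supremum of $|g|$ on an interval $I$, and $\partial$ for differentiation in one real variable.

**Published results used.** We rely on three facts.

**(F1)** Linear images of log-concave laws are log-concave. An isotropic log-concave density is at most $1$ on $\mathbb R$ and at most $C$ on $\mathbb R^2$ (Lovász & Vempala, 2007, Section 5). Hence, if $\mu$ is log-concave with covariance at least $\sigma^2I$,

$$\mu\{\langle u,q\rangle\in I\}\le\frac{|I|}{\sigma|u|},\qquad
\mu\{|\langle u,q\rangle|\le\theta,\ |\langle u',q\rangle|\le\theta\}\le\frac{C\theta^2}{\sigma^2|u\wedge u'|}.$$

Here $|u\wedge u'|$ is the area of the parallelogram spanned by $u$ and $u'$.

**(F2)** If $\mu$ is log-concave on the unit ball and measurable sets $A_1,A_2,A_3$ partition the ball, then $\mu(A_3)\ge\operatorname{dist}(A_1,A_2)\min\{\mu(A_1),\mu(A_2)\}$ (Lovász & Simonovits, 1993).

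**(F3)** If $g(t)=\sum_{i=0}^Nz_ie^{\lambda_it}$ with real coefficients and exponents, then $\|g'\|_{[0,1]}\le C(N^2+\sum_i|\lambda_i|)\|g\|_{[0,1]}$ (Erdélyi, 2007, Theorem 2).

### A.1 Three Lemmas

**Lemma A.1.** *For bounded prompts and an admissible task,*

$$\|\Phi_P-\Phi_{P'}\|\le7\kappa^3L^2e^{2B}\,\|h_P-h_{P'}\|.$$

*Proof.* Put $\Delta S=S_{P'}-S_P$, $\Delta V=V_{P'}-V_P$ and $\bar h=\mathbb E[h_P\mid q]$. By (1),

$$(Z+S_{P'})(h_{P'}-h_P)=\Delta V-\Delta S\,h_P. \tag{2}$$

Given $(q,Z)$, the vector $h_P$ is a constant plus $\frac{Z}{Z+S_P}a$. So (T2) gives $\mathbb E[|h_P-\bar h|^2\mid q]\ge\lambda^2$, where $\lambda=1/(2\kappa^2Le^B)$. Since $|\bar h|\le1$,

$$\mathbb E\big[|\Delta V-\Delta S\,h_P|^2\mid q\big]\ge|\Delta V-\Delta S\,\bar h|^2+\lambda^2(\Delta S)^2\ge\tfrac{\lambda^2}{3}\big((\Delta S)^2+|\Delta V|^2\big).$$

Combine this with (2) and $Z+S_{P'}\le2\kappa Le^B$. ∎

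**Lemma A.2.** *Let $\mu$ satisfy (T1) and have density $f$. Let $q_0,q_1$ be independent with law $\mu$, and put $t_0=1/(4d)$.*

*(a) For $0\le t\le t_0$, the point $(1-t)q_0+tq_1$ has density at most $2f$.*

*(b) If $\pi\le\mu(A)\le1-\pi$, then with probability at least $\pi\sigma/(1000d^2)$, exactly one of $q_0$ and $(1-t_0)q_0+t_0q_1$ lies in $A$.*

*Proof.* (a) Take $f$ upper semicontinuous, let $x^*$ maximize it, and put $s=t/(1-t)$. If $x=(1-t)z+ty$ and $f(y)>0$, log-concavity gives

$$f(z)\le f(x)^{1+s}f(y)^{-s}\le f(x)f(x^*)^sf(y)^{-s}.$$

It also gives $f(x^*)^sf(y)^{1-s}\le f((1-s)y+sx^*)$. The density at $x$ is therefore at most

$$(1-t)^{-d}f(x)\int f\big((1-s)y+sx^*\big)\,dy=(1-2t)^{-d}f(x)\le2f(x).$$

(b) We first show that translating $\mu$ by $u$ changes it by at most $12d|u|/\sigma$ in total variation. A bound of this order is known (Eldan & Klartag, 2014), and we include a proof. After convolving with a small Gaussian, which we later let shrink to a point, we may assume $f=e^{-\phi}$ with $\phi$ smooth and convex.

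Let $x,y$ be independent with density $f$, and put $W=\langle\nabla\phi(x),y-x\rangle$. Integration by parts gives $\mathbb E\langle\nabla\phi(x),x-z\rangle=d$ for every fixed $z$. Hence $\mathbb EW=-d$. Taking $z$ to minimize $\phi$ and using convexity gives $\mathbb E\phi(x)-\min\phi\le d$. Convexity also gives $W\le\phi(y)-\min\phi$. Thus $\mathbb EW_+\le d$ and $\mathbb E|W|\le3d$.

By (F1), given $x$, we have $|W|\ge\sigma|\nabla\phi(x)|/4$ with probability at least $1/2$. So $\int|\nabla f|=\mathbb E|\nabla\phi(x)|\le24d/\sigma$, which proves the translation bound.

It follows that $\psi(x)=\mathbb P\{(1-t_0)x+t_0q_1\in A\}$ is $(48d^2/\sigma)$-Lipschitz. The probability in (b) equals $p=\mathbb E|\mathbf 1_A(q_0)-\psi(q_0)|$. Let $A_1=\{\psi\le1/3\}$ and $A_2=\{\psi\ge2/3\}$, and let $A_3$ be the rest of the ball. Each of $A_3$, $A\setminus A_2$ and $A^c\setminus A_1$ has measure at most $3p$.

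If $p>\pi/6$, we are done. Otherwise $A_1$ and $A_2$ have measure at least $\pi/2$, and their distance is at least $\sigma/(144d^2)$. Then (F2) gives $3p\ge\pi\sigma/(288d^2)$. ∎

Let $\mathcal E$ be the set of sums $\sum_iz_ie^{\lambda_it}$ with at most $2L$ terms, vector coefficients $z_i$, and $|\lambda_i|\le1/2$. Call a polynomial a *filter* if it is monic and all its roots lie in $[-1/2,1/2]$.

**Lemma A.3.** *There is $Q=CL^2\ge2$ such that, for all $g\in\mathcal E$, all intervals $I\subset[0,1]$ of length at least $\ell$, and all filters $\chi$,*

$$\|g'\|_I\le\frac Q\ell\|g\|_I,\qquad\|\chi(\partial)g\|_I\le\Big(\frac{8Q}\ell\Big)^{\deg\chi+1}\|g\|_{L^2(I)}.$$

*Proof.* Rescale $I$ to $[0,1]$ and apply (F3) to $\langle u,g\rangle$ for every unit vector $u$. This gives the first bound.

Consequently $|g|\ge\|g\|_I/2$ on a subinterval of length $\ell/(2Q)$, so $\|g\|_I^2\le(8Q/\ell)\|g\|_{L^2(I)}^2$. Each factor $\partial-\lambda$ of $\chi(\partial)$ preserves $\mathcal E$ and multiplies the supremum on $I$ by at most $Q/\ell+1$. ∎

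### A.2 Proof of Theorem 3.2

**Roadmap.** We find a short segment on which expert $j$ switches and few others do. We then subtract the formulas valid on two parts of the segment, which cancels all experts that do not switch. Finally we isolate expert $j$ in the remaining sum.

Write $\pi=\pi_j$ and $\Delta=\|\Phi_P-\Phi_{P'}\|$. By Lemma A.1, it suffices to bound the distance by $(M/\pi)^{Cm}\Delta$. Index the experts of the two prompts by disjoint sets.

**Step 1: A good segment.** Draw $q_0,q_1$ independently from $\mu$. Put

$$w=\frac{q_1-q_0}{4d},\qquad x(s)=q_0+sw\quad(0\le s\le1).$$

Then $|w|\le1$, and each $x(s)$ has density at most $2f$ by Lemma A.2(a). Define

$$p_0=\frac{\pi\sigma}{1000d^2},\qquad\eta=\frac{p_0\sigma}{80dL^2},\qquad\rho=\frac{c\,p_0\gamma\sigma^2}{L^3B^2},$$

with $c$ small enough. All three are at least $(M/\pi)^{-C}$.

If $K>m$, let $\mathcal G$ be the event that $j$ is selected at exactly one of $x(0)$ and $x(1)$. If $K\le m$, let $\mathcal G$ be the event that $j$ is selected at $x(0)$. By Lemma A.2(b) and Definition 3.1, $\mathbb P(\mathcal G)\ge p_0$.

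Each of the following four events has probability at most $p_0/5$.

1. Two keys $k,k'$, taken from either prompt, satisfy $|\langle k-k',w\rangle|<\eta|k-k'|$. Conditioning on $q_0$ and using (F1) bounds the probability by $16dL^2\eta/\sigma$.
2. $\int_0^1|\Phi_P(x(s))-\Phi_{P'}(x(s))|^2ds>10\Delta^2/p_0$. The integral has mean at most $2\Delta^2$, so Markov's inequality applies.
3. Two distinct keys of one prompt satisfy $|\langle k-k',x(s)\rangle|\le\rho|k-k'|$ at $s=0$ or $s=1$. By (F1), the probability is at most $8L^2\rho/\sigma$.
4. Three keys of one prompt span a triangle of area at least $\gamma$, and their scores are pairwise within $6B\rho$ at some $x(s)$ with $s\in\rho\mathbb Z\cap[0,1]$. There are at most $2/\rho$ such points. The second bound in (F1) gives probability at most $CL^3B^2\rho/(\sigma^2\gamma)$.

Fix an outcome in $\mathcal G$ outside these events. Since event 3 fails, both selected sets are constant for $s\in[0,\rho]$ and for $s\in[1-\rho,1]$. We now choose a window $[s_0,s_0+\rho]$ and a set $U$ of at most $2m$ experts containing $j$.

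*If $K\le m$,* take $s_0=0$, and let $U$ consist of the experts selected by either prompt on the window.

*If $K>m$,* the fraction of the window on which $j$ is selected is continuous in $s_0$ and takes the values $0$ and $1$. Choose $s_0$ so that it equals $1/2$. Let $U$ consist of the experts whose selection status changes in the window.

To bound $|U|$ in this case, note that every score moves by at most $B\rho$ across the window, and so does the $K$-th largest score of each prompt. An expert in $U$ therefore has a score within $2B\rho$ of its prompt's $K$-th largest score at $s_0$. At the nearest point of $\rho\mathbb Z\cap[0,1]$, the scores of all such experts of one prompt are pairwise within $6B\rho$. Since event 4 fails, (P2) allows at most $m$ of them in each prompt.

In both cases, put $y=x(s_0)$ and $\lambda_i=\rho\langle k_i,w\rangle$. Put $z_i=\pm e^{\langle k_i,y\rangle}(1,v_i)$, with the plus sign for $P$ and the minus sign for $P'$. For $t\in[0,1]$, define

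$$g(t)=(\Phi_P-\Phi_{P'})\big(x(s_0+\rho t)\big)=\sum_{i\text{ selected at }t}z_ie^{\lambda_it}.$$

Since events 1 and 2 fail,

$$|\lambda_i|\le\tfrac12,\qquad|\lambda_i-\lambda_l|\ge\rho\eta|k_i-k_l|,\qquad\|g\|_{L^2[0,1]}\le\Delta_1:=\Delta\sqrt{\frac{10}{p_0\rho}}. \tag{3}$$

**Step 2: Cancelling the experts that do not switch.** We construct a sum

$$E(t)=\sum_{i\in U_0}\pm z_ie^{\lambda_it},\qquad j\in U_0\subset U,\qquad\|E\|_{L^2[0,1]}\le(M/\pi)^{Cm}\Delta. \tag{4}$$

If $K\le m$, take $E=g$. Suppose that $K>m$.

Ties between scores cut $[0,1]$ into at most $L^2$ intervals. In the interior of each interval $I$, the function $g$ agrees with some $g_I\in\mathcal E$. Call $I$ *long* if its length is at least $\ell=1/(4QL^2)$. The other intervals have total length at most $1/(4Q)$.

List the exponents of $U$ as $\lambda_{(1)},\dots,\lambda_{(u)}$, where $u\le2m$. For a long interval $I$, put

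$$g_{I,r}=\prod_{i\le r}(\partial-\lambda_{(i)})\,g_I,\qquad0\le r\le u.$$

By Lemma A.3, $\|g_{I,r}\|_I\le\Delta_2:=(8Q/\ell)^{2m+1}\Delta_1$.

The last function $H=g_{I,u}$ is the same for every $I$, because the operator annihilates every term that switches. So $|H|\le\Delta_2$ on all long intervals. Every point of $[0,1]$ is within $1/(4Q)$ of a long interval, and $\|H'\|_{[0,1]}\le Q\|H\|_{[0,1]}$. Hence $\|H\|_{[0,1]}\le2\Delta_2$.

Next, $g_{I,r-1}'=\lambda_{(r)}g_{I,r-1}+g_{I,r}$. Solving this equation from a point of $I$, and using $e^{1/2}\le2$, gives

$$\|g_{I,r-1}\|_{[0,1]}\le2\big(\Delta_2+\|g_{I,r}\|_{[0,1]}\big).$$

Downward induction on $r$ yields $\|g_I\|_{[0,1]}\le2\cdot3^{2m}\Delta_2$ for every long $I$.

Expert $j$ is selected on exactly half of $[0,1]$. So it is selected on some long interval $I$ and not selected on some long interval $I'$. Then $E=g_I-g_{I'}$ satisfies (4).

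**Step 3: Isolating expert $j$.** By (4) and Lemma A.3, every filter $\chi$ of degree at most $2m$ satisfies

$$\Big|\sum_{i\in U_0}\pm\chi(\lambda_i)z_i\Big|=|\chi(\partial)E(0)|\le\Delta_3:=(M/\pi)^{Cm}\Delta. \tag{5}$$

Let $j'$ be an expert of $P'$ whose key is nearest to $k_j$. By (P1), every key of either prompt other than $k_j$ and $k_{j'}$ is at distance at least $\gamma/2$ from $k_j$. Put

$$\chi_0(x)=\prod_{i\in U_0\setminus\{j,j'\}}(x-\lambda_i),\qquad\omega=\chi_0(\lambda_j)e^{\langle k_j,y\rangle}.$$

By (3), $|\omega|\ge e^{-B}(\rho\eta\gamma/2)^{2m}\ge(M/\pi)^{-Cm}$.

Apply (5) to $(x-\lambda_{j'})\chi_0(x)$. Only the term $j$ survives, and its first coordinate gives $|\omega||\lambda_j-\lambda_{j'}|\le\Delta_3$. By (3),

$$|k_j-k_{j'}|\le\frac{\Delta_3}{\rho\eta|\omega|}.$$

Now apply (5) to $\chi_0$. This gives $|\omega(1,v_j)+\omega'(1,v_{j'})|\le\Delta_3$ for some real $\omega'$, which is zero if $j'\notin U_0$. The first coordinate shows that $|\omega+\omega'|\le\Delta_3$. Since $|v_{j'}|\le1$,

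$$|v_j-v_{j'}|\le\frac{2\Delta_3}{|\omega|}.$$

Both bounds are at most $(M/\pi)^{Cm}\Delta$, which proves the theorem. ∎

## B Proofs of the Learning Guarantees

We use two elementary observations. First, by (F1) and (P1), every $P\in\mathcal P$ satisfies

$$\mu\{q:\text{two scores of }P\text{ differ by at most }\theta\}\le\frac{L^2\theta}{\gamma\sigma}. \tag{6}$$

Second, suppose that the experts selected by two bounded prompts on an input can be paired so that each pair is within distance $\zeta$. Then

$$|h_P-h_{P'}|\le3\zeta\quad\text{on that input}. \tag{7}$$

Indeed, the softmax weights move by at most $2\zeta$ in $\ell_1$, the values move by at most $\zeta$, and all averaged vectors have norm at most one.

### B.1 Proof of Corollary 3.3

By Theorem 3.2, it suffices to show that with probability at least $1-\delta$,

$$\|h_{\widehat P}-h_{P^*}\|^2\le\frac{M^C\log^2(2n/\delta)}{n}. \tag{8}$$

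Put $\zeta=\gamma\sigma/(2L^2n)$. Choose a finite set $\mathcal N\subset\mathcal P$ such that every prompt in $\mathcal P$ is within $\zeta$, expert by expert, of a member of the same length. A volume argument allows

$$A:=\log(3|\mathcal N|/\delta)\le M^C\log(2n/\delta).$$

For $P_0\in\mathcal N$, let $W(P_0)$ be the set in (6) with $\theta=2\zeta$. Its measure is at most $1/n$. Outside it, every prompt within $\zeta$ of $P_0$ selects the same indices as $P_0$, so (7) applies. Define

$$\Lambda(P)=\sum_{i=1}^n\big(|Y_i-h_P(X_i)|^2-|\xi_i|^2\big),\qquad s=\frac1{4(1+\nu^2)}.$$

Each of the following statements holds with probability at least $1-\delta/3$.

1. Every $W(P_0)$ contains at most $A+2$ sample points. This follows from a union bound, since each count $N$ satisfies $\mathbb Ee^N\le e^{e-1}$.
2. $\max_i|\xi_i|\le\bar\xi:=\nu\big(\sqrt d+\sqrt{2\log(3n/\delta)}\big)$, by Gaussian concentration.
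3. $s\Lambda(P_0)\ge\frac{ns}4\|h_{P_0}-h_{P^*}\|^2-A$ for every $P_0\in\mathcal N$.

To verify the third, put $g=h_{P_0}-h_{P^*}$, so that $|g|\le2$. Integrating out the noise gives

$$\mathbb Ee^{-s\Lambda(P_0)}\le\big(\mathbb Ee^{-s|g|^2/2}\big)^n\le e^{-ns\|g\|^2/4}.$$

Now use Markov's inequality and a union bound.

On the intersection of the three events, take $P_0$ within $\zeta$ of $\widehat P$. Changing a prediction by $e$ changes the squared residual by at most $|e|(4+2\bar\xi)$. Since $\Lambda(\widehat P)\le1$,

$$\Lambda(P_0)\le1+\big(3n\zeta+2(A+2)\big)(4+2\bar\xi).$$

The third statement now gives (8) with $P_0$ in place of $\widehat P$. Finally, $\|h_{\widehat P}-h_{P_0}\|^2\le9\zeta^2+4/n$. ∎

### B.2 Proof of Theorem 3.4

Define

$$\alpha=\frac\varepsilon{90L^2},\qquad\beta=3L\alpha,\qquad\theta=\frac{\alpha\gamma\sigma}{L^2},\qquad\tau=\frac{\alpha\theta}{2Le^{2B}}.$$

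Then $\tau<\gamma/4$, and the threshold in Algorithm 1 equals $3\beta$. Choose the rounding precision so that rounding moves an expert by at most $\tau/2$.

On a given task, call a true expert *used* if its load is at least $\alpha$. Every used expert has exposure at least $\min\{\alpha,\pi\}$. Apply Corollary 3.3, bound (8) with Lemma A.1, and Hoeffding's inequality, and take a union bound over tasks. With probability at least $1-\delta$, the following hold on every task:

- each used expert $j$ has a *match* $j'$ in $\widehat P$ within distance $\tau/2$;
- $\|S_{\widehat P}-S_{P^*}\|\le\tau$;
- every estimated load is within $\beta$ of the corresponding load of $\widehat P$.

Different used experts have different matches, by (P1). We work on this event.

**Step 1: The fitted routing agrees with the true routing.** Fix a task. Except on a set of measure $L\alpha$, all experts in $J_{P^*}(q)$ are used. Let $J'$ be the set of their matches. Then

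$$\Big|\sum_{i\in J'}e^{\langle\widehat k_i,q\rangle}-S_{P^*}(q)\Big|\le Le^B\tau.$$

By (6), except on a further set of measure $\alpha$, the scores of $\widehat P$ differ pairwise by more than $\theta$.

Suppose that $J_{\widehat P}(q)\ne J'$ at such a point. Pair the elements of $J_{\widehat P}(q)\setminus J'$ with those of $J'\setminus J_{\widehat P}(q)$. In each pair the first element has the larger score, by more than $\theta$. Therefore

$$S_{\widehat P}(q)-S_{P^*}(q)\ge e^{-B}\theta-Le^B\tau\ge\tfrac12e^{-B}\theta.$$

By Markov's inequality, this has probability at most $(2e^B\tau/\theta)^2\le\alpha$. Hence $J_{\widehat P}(q)=J'$ outside a set of measure $(L+2)\alpha\le\beta$.

**Step 2: Only true experts are stored.** By Step 1, a fitted expert that is not a match has load at most $\beta$. Its estimated load is at most $2\beta$, so it is rejected. If a true expert has load at least $5\beta$, its match has load at least $4\beta$ and passes the threshold.

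We claim that the listed experts are always within $\tau$ of distinct true experts, which we say they *represent*. Consider a match $j'$ that passes the threshold. If $j$ is already represented, the key of $j'$ is within $2\tau<\gamma/2$ of a listed key, and $j'$ is not appended. Otherwise its key is at distance at least $\gamma-2\tau>\gamma/2$ from all listed keys, and it is appended.

This proves the claim, so the list is never longer than $P^*$. It also shows that, from task $s$ onward, the list represents every true expert with load at least $5\beta$ on task $s$.

**Step 3: No task is forgotten.** Fix $s\le t$ and draw $q$ from task $s$. Except with probability $5\beta L$, all of $J_{P^*}(q)$ is represented in $P_t$. In particular, $P_t$ has at least $K$ experts. By (6), except with probability $\alpha$, the true scores differ pairwise by more than $2\tau$.

When both statements hold, the representatives of $J_{P^*}(q)$ outscore every other listed expert, so $P_t$ selects exactly them. Then (7) bounds the error by $3\tau$. The error is always at most $2$. Thus, on task $s$,

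$$\|h_{P_t}-h_{P^*}\|^2\le9\tau^2+4(5\beta L+\alpha)\le73L^2\alpha\le\varepsilon.\qquad∎$$

## C Proofs of the Lower Bounds

In this appendix, $Z=1$ and $a=\pm e_1$ is a uniform sign independent of $q$. A one-token head whose query, key and value projections read disjoint coordinates realizes this, if the token's key coordinates are zero.

For $n$ samples from one task, the Kullback–Leibler divergence between the data laws of two targets is $n\|h_P-h_{P'}\|^2/(2\nu^2)$.

### C.1 Proof of Theorem 4.1

**Roadmap.** The early tasks encode $G$ bits. The last task activates a group of experts whose keys depend on one of these bits, but its samples do not reveal that bit. An accurate final prompt does reveal it, so it must have been remembered.

**Step 1: Construction.** Write $\mathbb R^d=\mathbb R\times\mathbb R^D\times\mathbb R^{d'}\times\mathbb R^D$, where $d'=d-1-2D\ge2K$. Choose unit vectors $w_1,\dots,w_G\in\mathbb R^{d'}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, because each pair fails with probability at most $e^{-d'/8}\le e^{-K/4}$.

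For $u\in\{\pm1\}^D$, let $\operatorname{par}(u)=\prod_lu_l$. Put $\varrho=\sqrt{(2-1/D)^2+2}<3$, and define

$$k(i,u)=\Big(-2+\frac1D,\ \frac u{\sqrt D},\ w_i,\ 0\Big),\qquad k^\circ(u)=\Big(0,\ 0,\ 0,\ \frac{\varrho u}{\sqrt D}\Big).$$

An instance is given by $x\in\{\pm1\}^G$ and $i^*\in\{1,\dots,G\}$. Its target has all values zero and the following $2K$ keys:

- the *base* keys $k^\circ(u)$ with $\operatorname{par}(u)=1$;
- the *hidden* keys $k(i^*,u)$ with $\operatorname{par}(u)=x_{i^*}$.

These keys lie on the sphere of radius $\varrho$, at pairwise distances at least $2/\sqrt D$. The area of a triangle is the product of its sides divided by four times its circumradius. So any three keys span an area of at least $\frac23D^{-3/2}\ge\gamma$, and the target is in $\mathcal P$.

In every task, $q$ is uniform on an axis-parallel cube of half-side $b=d^{-2}$. There are $GK$ early tasks, one for each pair $(i,u)$ with $\operatorname{par}(u)=-x_i$, presented in lexicographic order. One last task follows. The centers are

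$$c(i,u)=\tfrac12\Big(1,\ \frac u{\sqrt D},\ w_i,\ 0\Big),\qquad c_{\rm last}=\Big(-\tfrac12,0,0,0\Big).$$

All these tasks are admissible. Put $\omega=1/(10D)$. For large $D$, a key of norm at most $3$ has a score within $3d^{-3/2}\le\omega$ of its score at the center, throughout the cube.

The keys $k^\circ(u)$ have score zero at every center. Moreover,

$$\langle k(i',u'),c(i,u)\rangle=\tfrac12\Big(-2+\frac1D+\frac{\langle u,u'\rangle}D+\langle w_i,w_{i'}\rangle\Big).$$

This equals $5\omega$ if $(i',u')=(i,u)$, and is at most $-5\omega$ otherwise. The parities ensure that no hidden key has the index pair of an early task. Hence the base keys are selected throughout every early task, and the law of the early data depends on $x$ but not on $i^*$.

At $c_{\rm last}$, the hidden keys have score $1-1/(2D)$. They are therefore selected throughout the last task.

**Step 2: The last task hides the bit.** On the last task, write $q=(q_0,y,z,y')$. Summing over a parity class gives

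$$S_{P^*}(q)=Ke^{(-2+1/D)q_0+\langle w_{i^*},z\rangle}\Big(\prod_{l=1}^D\cosh\frac{y_l}{\sqrt D}+x_{i^*}\prod_{l=1}^D\sinh\frac{y_l}{\sqrt D}\Big).$$

Call the two possibilities $S_+$ and $S_-$. Since $h=a/(1+S)$, the two regression functions differ by at most

$$\frac{|S_+-S_-|}{S_++S_-}=\prod_l\Big|\tanh\frac{y_l}{\sqrt D}\Big|\le b^D.$$

The divergence between the two data laws is at most $nb^{2D}/2\le1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

**Step 3: An accurate prompt reveals the bit.** For the last task, put $\Gamma=\{k(i^*,u):u\in\{\pm1\}^D\}$. For an early task, put $\Gamma=\{k^\circ(u):u\in\{\pm1\}^D\}$. In both cases $\Gamma$ contains the selected true keys. It is a product $\prod_{l=1}^d\Gamma_l$ of sets of one or two numbers.

*Claim.* If a bounded prompt $P'$ has excess risk at most $\varepsilon$ on a task, then at some point of the task's cube, every key selected by $P'$ is within $\omega$ of $\Gamma$.

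To prove the claim, put $g=S_{P'}-S_{P^*}$. Lemma A.1 gives $\|g\|\le M^C\sqrt\varepsilon$. Draw $q$ uniformly from the cube. For each coordinate $l$, consider the chord of the cube through $q$ in direction $e_l$. The routing of $P'$ cuts it into at most $L^2$ intervals. Each of the following has probability at most $1/(4d)$:

- $q$ lies in an interval of relative length less than $1/(4dL^2)$;
- the mean of $g^2$ on the chord exceeds $4d\|g\|^2$.

Fix a point $q$ that avoids these $2d$ events and is interior to all $d$ of its intervals.

Let $\chi_l(t)=\prod_{\theta\in\Gamma_l}(t-\theta)^2$, and let $\partial_l$ be differentiation in coordinate $l$. The operator $\chi_l(\partial_l)$ annihilates $S_{P^*}$ on the cube. When the chord is parametrized by $[0,1]$, the restriction of $g$ to the interval containing $q$ belongs to $\mathcal E$. The operator becomes a filter of degree at most four, multiplied by a factor of at most $(2b)^{-4}$. Lemma A.3 therefore gives

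$$\sum_{i\in J_{P'}(q)}\chi_l(k'_{i,l})\,e^{\langle k'_i,q\rangle}=\chi_l(\partial_l)g(q)\le M^C\sqrt\varepsilon.$$

Every term on the left is nonnegative, and every exponential is at least $e^{-3}$. If $C_0$ is large enough, each $k'_{i,l}$ is thus within $\omega/\sqrt d$ of $\Gamma_l$. This proves the claim.

Now suppose that $P'$ is accurate on all tasks. By the claim for the last task, it has a key $k'$ within $\omega$ of some $k(i^*,u)$. We show that every such $u$ has parity $x_{i^*}$.

If not, $(i^*,u)$ is an early task. At the point that the claim provides for this task, every selected score of $P'$ is at most $2\omega$. But $k'$ has score at least $5\omega-2\omega=3\omega$ there, which contradicts Top-$K$ selection. Hence $x_{i^*}$ can be read from $P'$ and $i^*$.

**Step 4: Counting bits.** Draw $x$ uniformly. Let $W$ be the learner's state after the early tasks. Its joint law with $x$ does not depend on $i^*$.

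For any $i$, we guess $x_i$ from $W$ as follows. Simulate the last task with $i^*=i$ and parity $+1$, run the learner on it, and decode its output by Step 3. By Step 2, the guess is correct with probability at least $3/4-1/20=0.7$.

Let $R$ be the learner's random seed, and let $H_2$ be the binary entropy in bits. The coordinates of $x$ are independent of each other and of $R$. Fano's inequality gives

$$N_b\ge I(x;W\mid R)\ge\sum_{i=1}^GI(x_i;W\mid R)\ge G\big(1-H_2(0.3)\big)\ge\frac G9.\qquad∎$$

### C.2 Proof of Theorem 4.2

Suppose that two prompts have the same $L$ keys, separated by $\gamma>2\tau$, and that their values differ by $3\tau$ at some key. A successful output has exactly one expert near each key, so no output succeeds for both. An estimator that $\tau$-recovers both prompts therefore distinguishes their data laws, which must be at total variation distance at least $1/2$. By Pinsker's inequality,

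$$n\ge\frac{\nu^2}{\|h_P-h_{P'}\|^2}. \tag{9}$$

In both parts, $P'$ has all values zero, so that $h_P-h_{P'}=V_P/(1+S_P)$.

**Part (a).** The vertices are at distance at least $4/L$ from each other. Any three span an area of at least $16/L^3$, so the prompts belong to $\mathcal P$. By rotational symmetry, every load equals $K/L$. For $K\le L-1$, every exposure is thus at least $1/L$, and Corollary 3.3 gives the upper bound.

For $K=L$, number the vertices in cyclic order and let $v_j=3\tau(-1)^je_1$. The power $\langle k_j,q\rangle^i$ is a trigonometric polynomial of degree at most $i$ in the angle of $k_j$. Hence $\sum_j(-1)^j\langle k_j,q\rangle^i=0$ for all $i<L/2$. Expanding the exponentials gives

$$|V_P(q)|\le3e\tau L\,\frac{r^{L/2}}{(L/2)!}.$$

The keys sum to zero, so $S_P\ge L$ by Jensen's inequality. The lower bound follows from (9) and $(L/2)!\ge(L/2e)^{L/2}$.

**Part (b).** Take the $m$ keys $\pm(i/L)e_1$ for $1\le i\le m/2$. Add $(L-m)/2$ equally spaced keys on the unit circle, with angles from $60^\circ$ to $120^\circ$, together with their negatives.

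Any $m+1$ keys include either three on the circle, or two on the axis and one on the circle. Thus (P1) and (P2) hold with $\gamma=cL^{-3}$. The key set is symmetric and $K=L/2$, so almost surely the selected experts are those with positive score. Every load equals $1/2$.

Put $s=m/2-1$. For $0\le i\le s$, give the key $\frac{i+1}Le_1$ the value

$$3\tau(-1)^i\binom si\binom s{\lfloor s/2\rfloor}^{-1}e_1,$$

and give all other keys the value zero. Then $V_P=0$ when $q_1<0$. When $q_1>0$, we have $S_P\ge e^{q_1/L}$ and

$$|V_P(q)|\le3\tau\,e^{q_1/L}\big(e^{q_1/L}-1\big)^s.$$

Therefore $|h_P-h_{P'}|\le3\tau(2r/L)^s$ almost surely, and (9) completes the proof. ∎
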